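# FINITELY MANY EVALUATIONS ARE NOT ENOUGH: SHARP SELECTION FLOORS FOR FLOW TRAINING OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional flow matching can reject a correct generator that its model class contains. In a known example, a moment equation derived from Liouville's formula repairs this failure. Can one repair work for every class? We show that it cannot if each loss sample evaluates the velocity at most $k$ times, and we determine how close it can come. Consider a Gaussian source and compactly supported fields with $r$ bounded derivatives in space and $s\le r$ in space–time. Over classes containing a correct generator, the best worst-case Wasserstein error of a population minimizer is $\Theta(k^{-r(s+1)})$. The lower bound allows adaptive evaluations and exact knowledge of the target. The upper bound needs one target sample per loss and can be attained without simulation. We also determine the statistical price: resolving endpoint error $\delta$ takes relative variance $\exp\Theta(\delta^{-2/r}k^{-2s-1})$, up to a factor polynomial in $1/\delta$. For linear fields the error floor is $\exp(-\frac k2\log k+O(k))$. In particular, no system of moment equations with boundedly many evaluations completes the Liouville equation.

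## 1 INTRODUCTION

A correct generator is of little use if the training loss prefers another one. Conditional flow matching (CFM; Lipman et al., 2023) scores a velocity field at one point per sample, although the generated law depends on the whole flow.

Anonymous (2026) makes this mismatch precise. Their affine *squeeze* class has one correct member, and no positive weighting by time and state makes CFM select it. They also find a repair: the *Liouville instrument*, a moment equation that measures the terminal log-volume without integrating the flow. Volume determines the endpoint within their class, but not in general.

We ask whether this instrument is the first of a family that eventually repairs every class. Squaring a moment equation gives a loss with two velocity evaluations per sample. What can the best loss with $k$ evaluations guarantee?

The *selection floor* of an objective is the largest endpoint error of a population minimizer, over all classes that contain a correct generator. A zero floor would mean that reaching the target suffices for learning it.

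The answer has four parts:

1. **Failure of every finite-query objective.** One smooth affine family forces a floor of order $k^{-r(s+1)}$ on every objective with $k$ evaluations (Theorem 1).
2. **A matching repair.** A kernel loss on signed particles attains this order, as does a simulation-free version of it (Theorem 2).
3. **The statistical price for all objectives.** Approaching the floor requires variance exponential in $k$. We determine the exponent's order throughout the tradeoff, up to a logarithmic term (Theorem 3).
4. **No complete system of instruments.** For linear fields the floor is factorially small but positive (Theorem 4). A single wrong field solves every valid $k$-query moment equation (Corollary 5).

**Selection, proper losses and ODE complexity.** The exclusion theorem of Anonymous (2026) concerns weighted regression. Velocity-error bounds (Benton et al., 2023) assume approximation of a reference field, and Han et al. (2026) compare CFM values with likelihoods. None of these optimizes over objectives. Frongillo et al. (2022) show that proper losses using finitely many samples from a discrete generator are polynomial in its law, and that two samples suffice. Our objectives see velocities rather than endpoint samples, and no finite number suffices.

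For jointly $C^r$ fields, $k$ evaluations determine a trajectory to order $k^{-r}$ deterministically and $k^{-r-1/2}$ with randomization (Kacewicz, 2006; Heinrich & Milla, 2008). These optimal solver rates are the natural benchmark for a loss that simulates and compares. The selection floor for the same smoothness is $k^{-r(r+1)}$, which is smaller for every $r\ge1$.

## 2 A LOSS SEES FINITELY MANY VELOCITIES

Fix $d\ge2$, the source $p_0=N(0,\mathrm I_d)$, and integers $r\ge1$ and $0\le s\le r$. Let $\mathcal C$ consist of the fields $v:[0,1]\times\mathbb R^d\to\mathbb R^d$ such that:

- $v(t,x)=0$ for $|x|\ge1$;
- all spatial derivatives of order at most $r$, and all space–time derivatives of order at most $s$, are continuous and bounded by one.

Write $q^v$ for the law of $Z_1$ when $\dot Z_t=v(t,Z_t)$ and $Z_0\sim p_0$. A field is *correct* for the target $p_1$ if $q^v=p_1$. Positive constants $c,C$ depend only on $d,r,s$ and may change between lines.

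**Objectives.** A *$k$-query objective* is a measurable procedure that draws a seed $\omega$, evaluates $v$ at no more than $k$ points, and returns an integrable real loss $\ell(v,\omega)$. Its risk is $R(v)=\mathbb E\ell(v,\omega)$. The law of the seed may depend on $p_1$ in any way, so the seed can include training data. Each query may depend on earlier answers. The objective is *simulation-free* if the seed alone determines all query points.

CFM has $k=1$ for every path, coupling and fixed weight, including label-dependent weights. A squared moment equation has $k=2$, by multiplying independent copies. Any terminal loss on $b$ trajectories of an $n$-step Euler solver has $k=bn$. Averaging independent loss samples leaves $R$ unchanged and does not count toward $k$.

**The floor.** Define

$$\delta_k=\inf_{\ell}\ \sup\big\{W_2(q^v,p_1):\ v,v_*\in\mathcal C,\ \ p_1=q^{v_*},\ \ R(v)\le R(v_*)\big\},\tag{1}$$

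where $\ell$ ranges over $k$-query objectives. The supremum is the selection floor of $\ell$. Indeed, a minimizer $v$ in a class containing $v_*$ satisfies $R(v)\le R(v_*)$. Conversely, any such $v$ minimizes $R$ on $\{v,v_*\}$.

The objective is chosen before the class. Otherwise one could simply regress on a known correct member.

## 3 WHY EVERY FINITE-QUERY OBJECTIVE FAILS

We imprint a fine angular pattern on the source, rotate it, and undo the imprint. Whether the pattern disappears depends on the total rotation. That rotation is divided among more time intervals than the objective can inspect.

Let $\varphi$ be the polar angle of $(x_1,x_2)$ and put $Jx=(-x_2,x_1,0,\dots,0)$. Fix smooth functions $\chi,\zeta:\mathbb R^d\to[0,1]$ that are independent of $\varphi$ and supported in the open unit ball. Require that $\zeta\not\equiv0$, that $\zeta$ vanish near $\{x_1=x_2=0\}$, and that $\chi=1$ on $\operatorname{supp}\zeta$.

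Fix $\psi\in C_c^\infty(0,1)$ with integral one, and let $\psi_I$ be its rescaling to an interval $I$, again with integral one. Split $[1/3,2/3]$ into equal intervals $I_1,\dots,I_n$. For positive integers $m,M$, a small constant $\kappa>0$, and $\theta\in[0,1]^n$, set

$$\begin{aligned}g(x)&=\kappa M^{-r}\zeta(x)\sin(M\varphi)\,Jx,\\ v_\theta(t,x)&=\big(\psi_{[0,1/3]}(t)-\psi_{[2/3,1]}(t)\big)g(x)+\frac{\pi}{mM}\sum_{i=1}^n\theta_i\,\psi_{I_i}(t)\,\chi(x)Jx.\end{aligned}\tag{2}$$

Write $|\theta|=\sum_i\theta_i$. A vertex $\theta\in\{0,1\}^n$ is even or odd according to $|\theta|$.

**Theorem 1 (A family that defeats every $k$-query objective).** *Take $n=k+1$, $m=1$ and a suitable $M\asymp k^{s+1}$ in (2). Then every $v_\theta$ lies in $\mathcal C$. All even vertices generate $p_0$, and all odd vertices generate one law $p'$ with $W_2(p',p_0)\ge ck^{-r(s+1)}$. Every $k$-query objective satisfies*

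$$\sum_{\theta\ \mathrm{even}}R(v_\theta)=\sum_{\theta\ \mathrm{odd}}R(v_\theta).\tag{3}$$

*Consequently $\delta_k\ge ck^{-r(s+1)}$. This remains true if a query at time $t$ returns the entire slice $v(t,\cdot)$ with all its space–time derivatives.*

**Proof mechanism.** Each query reveals at most one bit of $\theta$, so some bit is always unread. Flipping it changes the endpoint and preserves the loss. This is the classical parity obstruction of Minsky & Papert (1969).

Smoothness determines how much error the obstruction can hide. A pulse of duration $1/k$ can rotate by $k^{-(s+1)}$. A pattern of that wavelength can have amplitude $k^{-r(s+1)}$. Appendix A gives the proof.

## 4 HOW MUCH FINITELY MANY EVALUATIONS CAN REPAIR

The family in (2) is special, but its rate is the worst possible.

**Theorem 2 (The sharp selection floor).** *For every $k\ge1$,*

$$c\,k^{-r(s+1)}\le\delta_k\le C\,k^{-r(s+1)}.\tag{4}$$

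*The upper bound holds for an objective that accesses the target through one sample $Y\sim p_1$. This objective can be chosen simulation-free.*

**Why this rate.** Population selection depends on the expected loss, so an accurate trajectory is unnecessary. We generate a position $Z$ with a signed weight $A$ whose mean measure $\mathbb E[A\,\delta_Z]$ approximates $q^v$. Two independent copies give the kernel loss

$$\ell=AA'\,\mathcal K(Z-Z')-2A\,\mathcal K(Z-Y).\tag{5}$$

This is a signed version of maximum mean discrepancy (Gretton et al., 2012). The kernel measures the $H^{-1}$ norm at frequencies up to order $N$.

A randomized solver with step $h\asymp1/k$ has local error $h^{s+1}$. If $Nh^{s+1}$ is small, the effect of that error on these frequencies has a convergent series. Occasional signed corrections cancel the series in expectation. We can therefore take $N\asymp k^{s+1}$, and the remaining frequencies contribute $O(N^{-r})$.

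The main difficulty is that the weights can grow exponentially. Appendix B shows that their *mean* evolution is stable, so this growth does not amplify the bias. Appendix C constructs the objective and removes simulation.

## 5 APPROACHING THE FLOOR HAS AN EXPONENTIAL PRICE

Large weights might be a defect of (5). We now show that comparable noise is unavoidable for every objective.

Compare a field $v$ with a correct field $v_*$ on a common seed, and put $\Delta=\ell(v,\omega)-\ell(v_*,\omega)$. Define

$$\mathcal V_k(\delta)=1+\inf_\ell\ \sup\left\{\frac{\operatorname{Var}\Delta}{(\mathbb E\Delta)^2}:\ v,v_*\in\mathcal C,\ p_1=q^{v_*},\ W_2(q^v,p_1)\ge\delta\right\}.\tag{6}$$

The ratio is infinite when $\mathbb E\Delta\le0$, and an empty supremum is zero. The ratio is the sample size at which the standard error of the paired comparison equals its mean.

**Theorem 3 (The query–variance tradeoff).** *Suppose $Ck^{-r(s+1)}\le\delta\le c$, and put $\Lambda=\delta^{-2/r}k^{-(2s+1)}$. Then*

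$$c\Lambda-C\ \le\ \log\mathcal V_k(\delta)\ \le\ C\Lambda+C\log(1/\delta).\tag{7}$$

At a large constant multiple of the floor, $\log\mathcal V_k\asymp k$. Under a budget $\mathcal V_k\le k^b$, with $b$ fixed and sufficiently large, the smallest resolvable error has order $(k^{2s+1}\log k)^{-r/2}$.

**Proof mechanism.** For larger $m$, the endpoint in (2) depends on $|\theta|$ modulo $2m$. With $k$ unread bits, this residue is uniform up to relative error $O(e^{-k/m^2})$. The mean of some $\Delta$ must then be exponentially smaller than its magnitude (Appendix A.3). The adaptive version of (5) matches this exponent (Appendix C.2). We claim no comparable variance bound for the simulation-free version.

Table 1: **Optimal orders of endpoint error with $k$ evaluations per loss sample.**

| Regularity | Selection floor | With polynomial relative variance |
|---|---|---|
| $C^1$ in space, continuous in time | $k^{-1}$ | $(k\log k)^{-1/2}$ |
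| Jointly $C^1$ | $k^{-2}$ | $k^{-3/2}(\log k)^{-1/2}$ |
| Jointly $C^2$ | $k^{-6}$ | $k^{-5}(\log k)^{-1}$ |
| General $(r,s)$ | $k^{-r(s+1)}$ | $(k^{2s+1}\log k)^{-r/2}$ |

## 6 THE LIOUVILLE INSTRUMENT CANNOT BE COMPLETED

The Liouville instrument applies to linear fields, whose endpoints are Gaussian. It determines the determinant of the terminal covariance. One might expect further equations to determine the remaining entries.

Let $\mathcal L$ be the set of fields $B(t)x$ with $B$ continuous and $\|B(t)\|_{\rm op}\le1$. Define $\delta_k^{\rm lin}$ by (1) with $\mathcal L$ in place of $\mathcal C$.

**Theorem 4 (The floor for linear fields).** *With $m=\lfloor k/2\rfloor+1$,*

$$(c/m)^m\le\delta_k^{\rm lin}\le(C/m)^m.\tag{8}$$

*The lower bound uses the target $p_0$ and trace-free fields, on which the Liouville equation always holds.*

The lower bound interleaves squeezes and shears so that the terminal shear vanishes on exactly one parity class. The upper bound samples a truncated series for the covariance. Appendix D proves both.

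Call a $k$-query moment equation $\mathbb E\ell(v,\omega)=0$ *valid* if every correct field in the ambient set, $\mathcal C$ or $\mathcal L$, solves it.

**Corollary 5 (One wrong field passes all instruments).** *For the target $p_0$ and each $k$, a single field in $\mathcal C$ with endpoint error at least $ck^{-r(s+1)}$ solves every valid $k$-query moment equation. The same holds in $\mathcal L$ with error at least $(c/(k+1))^{k+1}$.*

*Proof.* Take the family of Theorem 1, or of Appendix D.1, for budget $2k$. Multiplying two independent copies of a valid moment gives a $2k$-query objective with risk $(\mathbb E\ell)^2$. This risk is nonnegative and vanishes at the correct vertices. By (3), it vanishes at every incorrect vertex. □

## 7 DISCUSSION

For a fixed evaluation budget, no choice of loss eliminates selection failure. Smoothness determines its size. Simulation does not change the order of the population floor, while a polynomial variance budget does.

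Our construction uses several established ideas. The randomized defect correction follows Heinrich & Milla (2008) and Daun (2011). Penent & Privault (2022) sample series expansions of ODE solutions. Signed corrections to an imperfect step appear in quantum error cancellation (Temme et al., 2017) and Trotter-error compensation (Zeng et al., 2022). Parity lower bounds and truncated series also give factorial precision laws in Hamiltonian simulation (Berry et al., 2014; 2015). Our contribution is the selection problem (1), its hard families, and the sharp rates for fields of finite smoothness.

The results have three limits.

- **The query cap is deterministic.** Debiasing with an unbounded random number of steps (Rhee & Glynn, 2015) lies outside the model. So do optimized critics and updates that minimize no fixed risk.
- **The floor ranges over arbitrary subclasses.** The lower bounds use two-element classes. We do not determine the floor over convex classes or for a fixed neural architecture.
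- **Constants depend on dimension.** The attaining objectives establish optimal rates and are not proposed for image-scale training.

## AI USE STATEMENT

An AI system produced this paper. The proofs have not been formally verified, and no claim relies on numerical experiments.

## A HIDDEN ROTATIONS: FAILURE AND VARIANCE

### A.1 Membership and endpoint laws

The spatial derivatives of $g$ through order $r$ are bounded by $C\kappa$. The derivatives of $\psi_{I_i}$ through order $s$ are bounded by $Cn^{s+1}$, and the pulses have disjoint supports. Fix $\kappa$ small. There is then $C_1\ge1$ such that every $v_\theta$ belongs to $\mathcal C$ whenever

$$mM\ge C_1n^{s+1}.\tag{9}$$

Let $G$ be the time-one flow of $g$, and let $O_u$ be the time-$u$ flow of $\chi Jx$. Both preserve each circle on which only $\varphi$ varies. On such a circle $O_u$ is a rotation, so $O_u$ preserves $p_0$. The endpoint map of $v_\theta$ is

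$$G^{-1}\circ O_{\pi|\theta|/(mM)}\circ G.$$

On circles where $\zeta\neq0$ we have $\chi=1$, and rotation by $\pi/M$ changes the sign of $g$. On the other circles $G$ is the identity. Hence $O_{j\pi/M}\circ G=G^{(-1)^j}\circ O_{j\pi/M}$ for every integer $j$. It follows that

$$q^{v_\theta}=\begin{cases}p_0,&|\theta|\equiv0\pmod{2m},\\ p':=(G^{-2})_\#p_0,&|\theta|\equiv m\pmod{2m}.\end{cases}\tag{10}$$

Use the test function $\phi=\zeta\cos(M\varphi)$, which has $\mathbb E_{p_0}\phi=0$ and $\operatorname{Lip}\phi\le CM$. Its derivative along the flow of $-g$ is $\kappa M^{1-r}\zeta^2\sin^2(M\varphi)$. The angular velocity of this flow has $\varphi$-derivative at most $\kappa$ in absolute value. The transported density is therefore at least $e^{-2\kappa}p_0$ up to time two. Integrating over that time gives

$$\mathbb E_{p'}\phi\ge\kappa e^{-2\kappa}M^{1-r}\,\mathbb E_{p_0}\zeta^2.$$

Dividing by the Lipschitz constant yields a constant $c_0\in(0,1]$ with

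$$W_2(p',p_0)\ge W_1(p',p_0)\ge c_0M^{-r}.\tag{11}$$

### A.2 Proof of Theorem 1

Take $M=\lceil C_1(k+1)^{s+1}\rceil$. Equations (9)–(11) prove the claims about membership and endpoints.

Fix the seed. A query at a time inside $I_i$ can be answered from $\theta_i$ alone, even if it requests a whole slice with derivatives. Queries at other times need no bit. Thus $\theta\mapsto\ell(v_\theta,\omega)$ is computed by a decision tree of depth at most $k$. Its leaves partition $\{0,1\}^{k+1}$ into subcubes on which the loss is constant. Each subcube has a free bit, so it contains equally many even and odd vertices. Summing over leaves and averaging over the seed proves (3).

For the target $p_0$, some incorrect vertex therefore has risk no greater than some correct vertex. This proves the bound on $\delta_k$. □

### A.3 The lower bound in Theorem 3

Set

$$n=2k,\qquad M=\lfloor(c_0/\delta)^{1/r}\rfloor,\qquad m=\lceil C_1n^{s+1}/M\rceil.$$

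In the stated range of $\delta$, we have $1\le M\le k^{s+1}$ and $m\le Ck^{s+1}\delta^{1/r}$. Hence $k/m^2\ge c\Lambda$. Condition (9) holds, and (11) gives $W_2(p',p_0)\ge\delta$. If $k/m^2<4$, the claim follows from $\mathcal V_k\ge1$. Otherwise put $\eta=4e^{-k/m^2}<1/10$.

Let $B$ be a sum of at least $k$ independent fair bits. Fourier inversion modulo $2m$ gives, for every $j$,

$$\big|2m\Pr(B\equiv j)-1\big|\le\sum_{l=1}^{2m-1}\Big|\cos\frac{\pi l}{2m}\Big|^k\le2\sum_{l\ge1}e^{-lk/m^2}\le\eta.\tag{12}$$

Here we used $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$.

Let $P_0$ and $P_1$ be uniform on the vertices with $|\theta|\equiv0$ and $|\theta|\equiv m$, respectively. Take the target $p_0$ and fix the seed. Each leaf $F$ of the decision tree has at least $k$ free bits. Applying (12) within $F$ and to the full cube, Bayes' rule gives

$$\left|\frac{P_0(F)}{P_1(F)}-1\right|\le\Big(\frac{1+\eta}{1-\eta}\Big)^2-1\le5\eta.$$

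Write $\ell_F$ for the loss on $F$ and $\bar\ell=\mathbb E_{P_0}\ell$. Then

$$\mathbb E_{P_1}\ell-\bar\ell=\sum_F\big(P_1(F)-P_0(F)\big)(\ell_F-\bar\ell)\le5\eta\,\mathbb E_{P_1}|\ell-\bar\ell|\le5\eta\,\mathbb E_{P_1\otimes P_0}|\Delta|.$$

The last step is Jensen's inequality. After averaging over the seed, some pair of an incorrect and a correct vertex must satisfy $\mathbb E\Delta\le5\eta\,\mathbb E|\Delta|$. For this pair, either $\mathbb E\Delta\le0$ or

$$1+\frac{\operatorname{Var}\Delta}{(\mathbb E\Delta)^2}\ge(5\eta)^{-2}=\frac{e^{2k/m^2}}{400}.$$

Since $k/m^2\ge c\Lambda$, the lower bound in (7) follows. □

## B A SIGNED PARTICLE WITH A DETERMINISTIC QUERY CAP

Choose smooth radial functions $\alpha,\beta:\mathbb R^d\to[0,1]$ with $\alpha^2+\beta^2=1$, where $\alpha=1$ on $|\xi|\le1$ and $\alpha=0$ on $|\xi|\ge2$. For $N\ge1$, let $\mathsf a,\mathsf b,S,S_0$ be the Fourier multipliers with symbols

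$$\alpha(\xi/N),\qquad\beta(\xi/N),\qquad\alpha(\xi/N)^2,\qquad\alpha(2\xi/N)^2.$$

Thus $S=\mathsf a^2$, $1-S=\mathsf b^2$ and $SS_0=S_0$. Sobolev norms are on $\mathbb R^d$, with $\|\phi\|_{H^1}^2=\|\phi\|_2^2+\|\nabla\phi\|_2^2$.

**Proposition 6 (Bias and weight of the particle).** *There are constants $\epsilon_0,n_0>0$ with the following property. Let $n\ge n_0$ be an integer and let $n^s\le N\le\epsilon_0n^{s+1}$. A procedure with at most $(s^2+10)n$ queries returns $(A,Z)\in\mathbb R\times\mathbb R^d$ such that, for every $v\in\mathcal C$, the signed measure $\mu^v=\mathbb E[A\delta_Z]$ satisfies*

$$\|S(\mu^v-q^v)\|_{H^{-1}}\le CN^{-r},\qquad\mathbb EA^2\le C\exp(CN^2n^{-2s-1}),\qquad|A|\le C^n.\tag{13}$$

Throughout the proof, put $h=1/n$, $t_j=jh$, $\epsilon=Nh^{s+1}\le\epsilon_0$ and $\lambda=\epsilon^2+h$. Note that $1/N\le h^s$. We take $\epsilon_0$ and $1/n_0$ small enough for each smallness condition below, including $\lambda\le1/2$.

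### B.1 Filtering the field

The operator $S$ is convolution with $K_N(x)=N^dK(Nx)$. The kernel $K$ is real and entire, has integral one, and has vanishing moments of every positive order. Since its Fourier transform is smooth and compactly supported, $K$ decays faster than every power on each complex strip of bounded width.

Put $\tilde v(t,\cdot)=Sv(t,\cdot)$. Taylor's theorem and the vanishing moments give

$$\|\tilde v(t,\cdot)\|_{C^r}\le C,\qquad\|\tilde v-v\|_\infty\le CN^{-r}.$$

Let $\rho_t$ be the density transported from $p_0$ by $\tilde v$. The flow maps of $v$ and $\tilde v$, and their inverses, have bounded derivatives of orders $1,\dots,r$. The change-of-variables formula therefore gives

$$\|\rho_t\|_{H^{r-1}}+\|q^v\|_{H^{r-1}}\le C.\tag{14}$$

For $\phi\in C_c^\infty$, let $\phi_t$ be $\phi$ composed with the flow of $v$ from time $t$ to time $1$. Then $\|\nabla\phi_t\|_2\le C\|\nabla\phi\|_2$, and differentiating $\int\phi_t\rho_t$ gives

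$$\int\phi\,(\rho_1-q^v)=\int_0^1\!\!\int\nabla\phi_t\cdot(\tilde v-v)\rho_t.$$

Hence

$$\|\rho_1-q^v\|_{H^{-1}}\le CN^{-r}.\tag{15}$$

We will also sample the filter. Let $\Omega=\{y\in\mathbb C^d:\max_i|y_i|<1/N\}$, with supremum norm $\|\cdot\|_\Omega$. Let $\nu$ be the probability density proportional to $(1+N|z|)^{-d-1}$, and put $f_z(y)=K_N(y-z)/\nu(z)$. For bounded $\phi$ and $y\in\Omega$,

$$\|f_z\|_\Omega\le\frac{C}{1+N|z|},\qquad\mathbb E_{z\sim\nu}\big[f_z(y)\phi(x+z)\big]=(S\phi)(x+y).\tag{16}$$

The right side denotes the entire extension of $S\phi$. In particular, $\mathbb Ef_z(y)=1$.

### B.2 One step and its signed correction

Fix the interval $I=[t_j,t_{j+1}]$ and a starting position $x$.

**Predictor.** We construct a path $\bar x(t)$ with $\bar x(t_j)=x$, using $s^2$ queries, whose defect satisfies

$$e(t):=v(t,\bar x(t))-\dot{\bar x}(t),\qquad|e(t)|\le Ch^s.\tag{17}$$

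For $s=0$, take $\bar x\equiv x$. Otherwise let $\mathcal I$ be polynomial interpolation at the nodes $t_j+ih/s$, $0\le i<s$. Define

$$x^{(0)}\equiv x,\qquad x^{(i+1)}(t)=x+\int_{t_j}^t\mathcal I\big[v(\cdot,x^{(i)}(\cdot))\big](u)\,du,\qquad\bar x=x^{(s)}.$$

Let $X$ be the exact trajectory of $v$ from $x$. Since $\dot X$ has $s$ bounded derivatives, $|\mathcal I\dot X-\dot X|\le Ch^s$. With $E_i=\sup_I|x^{(i)}-X|$, we obtain

$$E_0\le h,\qquad|\dot x^{(i+1)}-\dot X|\le C(E_i+h^s),\qquad E_{i+1}\le Ch(E_i+h^s).$$

Thus $E_i\le Ch^{i+1}$ for $i\le s$, which proves (17).

For $\tau\in I$, define the randomized step $\Psi_\tau(x)=\bar x(t_{j+1})+he(\tau)$. Let $\Phi$ be the exact flow of $\tilde v$ over $I$. The chain rule, applied to the finite iteration and to the variational equations, gives

$$\|\Psi_\tau-\mathrm{id}\|_{C^r}+\|\Phi-\mathrm{id}\|_{C^r}\le Ch.\tag{18}$$

For small $h$ these maps are diffeomorphisms.

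**Expansion around the predictor.** Let $y(t)$ be the trajectory of $\tilde v$ from $x$, minus $\bar x(t)$. It solves $\dot y=w(t,y)$ with $y(t_j)=0$, where

$$w(t,y)=\tilde v(t,\bar x(t)+y)-\dot{\bar x}(t).$$

Two queries and a draw $z\sim\nu$ determine the entire function

$$\hat w(t,y)=e(t)+f_z(y)\big\{v(t,\bar x(t)+z)-v(t,\bar x(t))\big\}.$$

By (16), (17) and the Lipschitz bound on $v$,

$$\mathbb E_z\hat w=w,\qquad\|\hat w-e(t)\|_\Omega\le C/N,\qquad\|\hat w\|_\Omega+\|w\|_\Omega\le Ch^s.\tag{19}$$

Since $h^{s+1}=\epsilon/N$, both $y(t)$ and $he(\tau)$ stay in $\Omega/2$.

Let $f$ be bounded and holomorphic on $\Omega$, and put $\mathsf D_u=w(u,\cdot)\cdot\nabla$. Iterating the identity $f(y(t))=f(0)+\int_{t_j}^t(\mathsf D_uf)(y(u))\,du$ gives

$$f(y(t_{j+1}))=f(0)+\sum_{l\ge1}\int_{t_{j+1}>u_1>\dots>u_l>t_j}(\mathsf D_{u_l}\cdots\mathsf D_{u_1}f)(0)\,du.\tag{20}$$

To justify the expansion, apply Cauchy's estimate $l$ times, shrinking the radius by $1/(2Nl)$ each time. This yields

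$$\frac{h^l}{l!}\|\mathsf D_{u_l}\cdots\mathsf D_{u_1}f\|_{\Omega/2}\le\frac{(CNh^{s+1}l)^l}{l!}\|f\|_\Omega\le(C_2\epsilon)^l\|f\|_\Omega.\tag{21}$$

The bound controls both the $l$th term and the remainder after $l$ iterations. We require $2C_2\epsilon_0\le1$.

Draw $l$ uniform times in $I$ and order them as $u_1>\dots>u_l$. Replace each $w(u_i,\cdot)$ by $\hat w(u_i,\cdot)$, using independent draws of $z$, and set

$$\Gamma_lf=\frac{h^l}{l!}(\hat{\mathsf D}_{u_l}\cdots\hat{\mathsf D}_{u_1}f)(0).$$

This uses $2l$ queries. By multilinearity and independence, its mean is the $l$th term of (20). By (19), it also obeys the bound (21).

**Correction.** Draw $L\ge2$ with $\Pr(L=l)=2^{1-l}$. Let $u$ be the time used in $\Gamma_1$, and define

$$\Gamma f=\big[f(0)+\Gamma_1f-f(he(u))\big]+2^{L-1}\Gamma_Lf.$$

The bracket equals

$$\big[f(0)+he(u)\cdot\nabla f(0)-f(he(u))\big]+h\big(\hat w(u,0)-e(u)\big)\cdot\nabla f(0).$$

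Taylor's theorem and Cauchy's estimate bound the first part by $C\epsilon^2\|f\|_\Omega$. By (19), the second part is at most $Ch\|f\|_\Omega$. Also $2^{l-1}(C_2\epsilon)^l\le C\epsilon^2$ for all $l\ge2$. With $\tau$ uniform on $I$, we conclude that

$$|\Gamma f|\le C\lambda\|f\|_\Omega,\qquad\mathbb E\Gamma f=f(y(t_{j+1}))-\mathbb Ef(he(\tau)).\tag{22}$$

### B.3 The particle and its mean transition

Start from a position drawn from $p_0$, with weight one. At each step use fresh randomness and do one of the following.

- With probability $1-\lambda$, move to $\Psi_\tau(x)$ and multiply the weight by $1/(1-\lambda)$.
- With probability $\lambda$, draw $\Gamma$ and an independent $z\sim\nu$. Move to $\bar x(t_{j+1})+z$ and multiply the weight by $\Gamma f_z/\lambda$.

Call the final weight and position $(A_0,Z)$. By (16) and (22), each multiplier is bounded by $C$. Its conditional second moment is at most $(1-\lambda)^{-1}+C\lambda\le1+C\lambda$. Therefore

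$$|A_0|\le C^n,\qquad\mathbb EA_0^2\le C\exp(Cn\epsilon^2).\tag{23}$$

Write $U\phi=\phi\circ\Phi$ and $\tilde U\phi=\mathbb E[\phi\circ\Psi_\tau]$. The functional $\Gamma$ is a finite combination of evaluations and derivatives inside $\Omega$, so it commutes with averaging over $z$. Equations (16) and (22) show that the weighted mean transition on test functions is

$$T_j=\tilde U+(U-\tilde U)S=US+\tilde U(1-S).\tag{24}$$

In the mean, the particle thus follows the flow of $\tilde v$ at low frequencies and the randomized solver at high frequencies.

### B.4 Stability

We prove that

$$\|T_j\|_{H^1\to H^1}\le1+Ch.\tag{25}$$

Let $\Psi$ be any map in (18), and put $U_\Psi\phi=\phi\circ\Psi$. Its Jacobian determinant is $1+O(h)$, so $\|U_\Psi\|_{L^2\to L^2}\le1+Ch$. Let $a_N$ be the convolution kernel of $\mathsf a$. A change of variables gives

$$[U_\Psi,\mathsf a]\phi(x)=\int\big\{a_N(\Psi x-\Psi y)\det D\Psi(y)-a_N(x-y)\big\}\phi(\Psi y)\,dy.$$

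We have $\Psi x-\Psi y=x-y+O(h|x-y|)$, and $a_N$ is a rescaled Schwartz function. The expression in braces is therefore at most $ChN^d(1+N|x-y|)^{-d-1}$ in absolute value. Young's inequality gives $\|[U_\Psi,\mathsf a]\|_{L^2\to L^2}\le Ch$. The same bound holds for $\mathsf b$, because $1-\beta$ is smooth and compactly supported. Hence, in operator norm on $L^2$,

$$T_j=U\mathsf a^2+\tilde U\mathsf b^2=\mathsf aU\mathsf a+\mathsf b\tilde U\mathsf b+O(h).$$

This is the localization device familiar from Schrödinger operators (Cycon et al., 1987). Since $\mathsf a^2+\mathsf b^2=1$, Cauchy–Schwarz gives

$$|\langle f,(\mathsf aU\mathsf a+\mathsf b\tilde U\mathsf b)\phi\rangle|\le(1+Ch)\big(\|\mathsf af\|_2\|\mathsf a\phi\|_2+\|\mathsf bf\|_2\|\mathsf b\phi\|_2\big)\le(1+Ch)\|f\|_2\|\phi\|_2.$$

Thus $\|T_j\|_{L^2\to L^2}\le1+Ch$. Finally, $S$ commutes with derivatives and $D\Psi=\mathrm I+O(h)$. It follows that $\|\nabla T_j\phi-T_j\nabla\phi\|_2\le Ch\|\nabla\phi\|_2$, which proves (25).

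### B.5 Consistency

The following is a quantitative commutator estimate of the type used by DiPerna & Lions (1989).

**Lemma 7.** *If $\|\Psi-\mathrm{id}\|_{C^r}\le Ch$ and $h$ is small, then*

$$\|S_0\Psi_\#\rho-\Psi_\#S_0\rho\|_{H^{-1}}\le ChN^{-r}\|\rho\|_{H^{r-1}}.$$

*Proof.* We first show that every vector field $b$ with bounded $C^r$ norm satisfies

$$\|S_0(b\rho)-bS_0\rho\|_2\le CN^{-r}\|b\|_{C^r}\|\rho\|_{H^{r-1}}.\tag{26}$$

The function on the left is $\int K_{N/2}(y)\{b(x-y)-b(x)\}\rho(x-y)\,dy$. Expand the braces in $y$ through order $r-1$. The remainder is at most $C\|b\|_{C^r}|y|^r$, so Young's inequality bounds its contribution by $CN^{-r}\|b\|_{C^r}\|\rho\|_2$.

Each other term is a bounded derivative of $b$ times $(y^\gamma K_{N/2})*\rho$, with $1\le|\gamma|<r$. The symbol of this convolution is a derivative of the symbol of $S_0$. It is bounded by $C/N$ and vanishes for $|\xi|<N/2$. The convolution therefore has $L^2$ norm at most $CN^{-r}\|\rho\|_{H^{r-1}}$, proving (26).

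For $u\in[0,1]$ and $\phi\in C_c^\infty$, put

$$\Psi^u=\mathrm{id}+u(\Psi-\mathrm{id}),\quad b^u=(\Psi-\mathrm{id})\circ(\Psi^u)^{-1},\quad\rho^u=\Psi^u_\#\rho,\quad\phi^u=\phi\circ\Psi\circ(\Psi^u)^{-1}.$$

Then $\|b^u\|_{C^r}\le Ch$, $\|\rho^u\|_{H^{r-1}}\le C\|\rho\|_{H^{r-1}}$ and $\|\nabla\phi^u\|_2\le C\|\nabla\phi\|_2$. Moreover, $\partial_u\phi^u=-b^u\cdot\nabla\phi^u$. Differentiating $\int(S_0\phi^u)(\Psi^ux)\rho(x)\,dx$ in $u$ gives

$$\langle\phi,S_0\Psi_\#\rho-\Psi_\#S_0\rho\rangle=\int_0^1\!\!\int\nabla\phi^u\cdot\big\{S_0(b^u\rho^u)-b^uS_0\rho^u\big\}\,dx\,du.$$

Now apply (26). □

### B.6 Proof of Proposition 6

The adjoint of (24) is $T_j^*=S\Phi_\#+(1-S)\mathbb E(\Psi_\tau)_\#$. Using $SS_0=S_0$ and $\rho_{t_{j+1}}=\Phi_\#\rho_{t_j}$, we obtain

$$T_j^*S_0\rho_{t_j}-S_0\rho_{t_{j+1}}=S\,[\Phi_\#,S_0]\rho_{t_j}+(1-S)\,\mathbb E[(\Psi_\tau)_\#,S_0]\rho_{t_j}.$$

By Lemma 7 and (14), this has $H^{-1}$ norm at most $ChN^{-r}$. By (25), any product of at most $n$ of the adjoints has norm at most $C$ on $H^{-1}$. Telescoping gives

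$$\|T_{n-1}^*\cdots T_0^*S_0p_0-S_0\rho_1\|_{H^{-1}}\le CN^{-r}.$$

The supports of the symbols imply

$$\|(1-S_0)\rho\|_{H^{-1}}+\|(1-S)\rho\|_{H^{-1}}\le CN^{-r}\|\rho\|_{H^{r-1}}.\tag{27}$$

We can therefore remove both copies of $S_0$ at a further cost $CN^{-r}$. Together with (15), this shows that $\mu_0:=\mathbb E[A_0\delta_Z]=T_{n-1}^*\cdots T_0^*p_0$ satisfies

$$\|\mu_0-q^v\|_{H^{-1}}\le CN^{-r}.\tag{28}$$

It remains to cap the number of queries. Draw the orders $L_0,\dots,L_{n-1}$ in advance, whether or not they are used. Step $j$ needs at most $s^2+2+2L_j$ queries. If $\sum_jL_j>4n$, return $(A,Z)=(0,0)$ without querying. Otherwise run the particle and return $A=A_0$. At most $(s^2+10)n$ queries are made.

The variable $L$ has mean three and an exponential moment, so stopping has probability at most $\exp(-cn)$. By Cauchy–Schwarz and (23), for small $\epsilon_0$,

$$\|\mu^v-\mu_0\|_{\rm TV}\le C\exp(Cn\epsilon_0^2-cn/2)\le C\exp(-cn/4).$$

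Since $\|K_N\|_2=CN^{d/2}$ and $N\le n^{s+1}$,

$$\|S(\mu^v-\mu_0)\|_{H^{-1}}\le CN^{d/2}\exp(-cn/4)\le CN^{-r}.$$

Combining this with (28) and (23) proves (13). □

## C FROM PARTICLES TO SELECTING OBJECTIVES

### C.1 Control of the Wasserstein distance

Peyre (2018, Theorem 1 of the arXiv version) proves that

$$W_2(p,q)\le2\sup\Big\{\Big|\int\phi\,d(q-p)\Big|:\ \phi\in C^1,\ \int|\nabla\phi|^2dp\le1\Big\}.$$

Let $p=q^{v_*}$ and $q=q^v$ with $v,v_*\in\mathcal C$. These laws agree outside the unit ball, and $p\ge c$ inside it. Restrict an admissible $\phi$ to the ball and subtract its mean there. Poincaré's inequality and Sobolev extension give a function with $H^1(\mathbb R^d)$ norm at most $C$ and the same pairing with $q-p$. Hence

$$W_2(q^v,q^{v_*})\le C_3\|q^v-q^{v_*}\|_{H^{-1}}.\tag{29}$$

### C.2 The upper bounds in Theorems 2 and 3

Let $\mathcal K$ be the convolution kernel with symbol $\alpha(\xi/N)^4/(1+|\xi|^2)$. It is Lipschitz and satisfies $|\mathcal K|\le CN^d$. Use the loss (5) with two independent particles from Proposition 6 and an independent $Y\sim p_1=q^{v_*}$. By Plancherel's theorem,

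$$R(v)=\mathcal E(v)^2-\|Sp_1\|_{H^{-1}}^2,\qquad\mathcal E(v):=\|S(\mu^v-p_1)\|_{H^{-1}}.$$

Equations (13), (14) and (27) give

$$\big|\mathcal E(v)-\|q^v-p_1\|_{H^{-1}}\big|\le C_4N^{-r}.$$

Choose $N=(4C_3C_4/\delta)^{1/r}$. Then $\mathcal E(v_*)\le\delta/(4C_3)$. If $W_2(q^v,p_1)\ge\delta$, then (29) gives $\mathcal E(v)\ge3\delta/(4C_3)$. For every such pair,

$$\mathbb E\Delta\ge\frac{\delta^2}{2C_3^2},\qquad\mathbb E\Delta^2\le CN^{2d}\exp(CN^2n^{-2s-1}).\tag{30}$$

We now choose $n$ within the budget. Put $n_1=\lfloor k/(2s^2+20)\rfloor$. Assume $Ck^{-r(s+1)}\le\delta\le c$, with $C$ large and $c$ small. Then $n_1\ge n_0$, $n_1\asymp k$ and $N\le\epsilon_0n_1^{s+1}$.

- If $n_1^s\le N$, take $n=n_1$. Then $N^2n^{-2s-1}\le C\Lambda$.
- Otherwise $s\ge1$, and we take $n=\lfloor N^{1/s}\rfloor\le n_1$. For small $c$, we have $n\ge n_0$ and $n^s\le N\le2^sn^s\le\epsilon_0n^{s+1}$. Then $N^2n^{-2s-1}\le C$.

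In both cases Proposition 6 applies, and the loss uses at most $k$ queries. Equation (30) proves the upper bound in (7).

Taking $\delta=Ck^{-r(s+1)}$, the positive margin in (30) proves the upper bound in (4) for large $k$. For the remaining $k$, any objective has floor at most two, since each flow preserves the unit ball and fixes its complement.

### C.3 Removing simulation

In the objective just constructed, the seed determines all branching and all query times. Only the query positions are adaptive. Add dummy queries so that there are exactly $k$.

Let $\mathcal G$ be a finite $\gamma$-net of the closed unit ball together with one exterior point. Round each requested position in the ball to a nearest net point, and each exterior position to the exterior point. Rounding changes a value of $v$ by at most $C\gamma$. Run the objective with these answers, and clip its output to the deterministic bound obeyed by the original loss.

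For a fixed seed, each requested position and the output are locally Lipschitz functions of earlier answers. The answers are bounded, and the fields are uniformly Lipschitz in space. Induction over the queries bounds the change in output by $C(\omega)\gamma$, uniformly over $v\in\mathcal C$. The finite constant $C(\omega)$ may depend on $k$, but not on $Y$, because $\mathcal K$ is bounded and Lipschitz. By dominated convergence, the risks converge uniformly in $v$ and $p_1$ as $\gamma\to0$. Fix $\gamma$ so that every risk changes by less than one third of the margin in (30).

Now draw $k$ independent uniform points of $\mathcal G$ in advance, and query them at the prescribed times. Replay the rounded objective on the answers. If its $i$th rounded request equals the $i$th drawn point for every $i$, return its output multiplied by $|\mathcal G|^k$. Otherwise return zero.

For each field and original seed, exactly one sequence of drawn points passes this test. The risk is therefore that of the rounded objective, whose margin is positive. All query points are fixed before any answer is seen. This completes the proof of Theorem 2. □

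## D LINEAR FIELDS: PROOF OF THEOREM 4

### D.1 Squeezes and shears

We work in the first two coordinates and leave the others fixed. Put $n=k+1\le2m$. The odd integers in $[0,n]$ are $1,3,\dots,2m-1$. Set $a=1/(8mn)$, $\sigma=3^{-m}/4$, and

$$P(z)=\prod_{l=1}^m\big(z-e^{2a(2l-1)}\big)=\sum_{j=0}^mb_jz^j.$$

Each root lies in $(0,2)$, so $\sum_j|b_j|\le3^m$. For $\theta\in\{0,1\}^n$, define

$$Q=\prod_{i=1}^n\exp\big(a\theta_i\operatorname{diag}(1,-1)\big),\qquad E(u)=\begin{pmatrix}1&u\\0&1\end{pmatrix}.$$

Since $QE(u)Q^{-1}=E(e^{2a|\theta|}u)$,

$$E(\sigma b_0)\,Q\,E(\sigma b_1)\,Q\cdots Q\,E(\sigma b_m)\,Q^{-m}=E\big(\sigma P(e^{2a|\theta|})\big).\tag{31}$$

Expand each $Q^{\pm1}$ on the left into its $n$ factors. Every resulting factor is the exponential of a trace-free matrix that depends on at most one bit. The maximal norms of these matrices sum to at most $2mna+\sigma\sum_j|b_j|\le1/2$. Assign each factor a time interval of twice its maximal norm, in right-to-left order, and realize it by a smooth pulse. This defines $v_\theta\in\mathcal L$ with endpoint map (31). Each query reveals at most one bit, so the argument of Appendix A.2 proves (3) for this family.

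Odd vertices have the identity as their endpoint map. If $|\theta|=2j$, then $0\le j\le m$ and

$$|P(e^{4aj})|\ge(2a)^m\prod_{l=1}^m|2j-2l+1|\ge(2a)^m\,j!\,(m-j)!\ge a^mm!.$$

Using $m!\ge(m/e)^m$ and $n\le2m$, the terminal shear $u$ satisfies $|u|\ge\frac14(48em)^{-m}$.

Let $X$ have this endpoint law, and let $Y\sim p_0$ under any coupling. Then $\mathbb EX_1X_2=u$ and $\mathbb EX_2^2=\mathbb EY_1^2=1$. Therefore

$$|u|=\big|\mathbb E[(X_1-Y_1)X_2+Y_1(X_2-Y_2)]\big|\le2\big(\mathbb E|X-Y|^2\big)^{1/2}.$$

Every even vertex thus has endpoint error at least $|u|/2$. Equation (3) gives the lower bound in (8).

All these fields have terminal covariance determinant one. The Liouville moment equals half the logarithm of the ratio of the generated and target determinants (Anonymous, 2026, Theorem 4), so it vanishes on the whole family.

### D.2 An attaining objective

The covariance solves $\dot\Sigma_t=\mathcal A_t\Sigma_t$, where $\mathcal A_tX=B(t)X+XB(t)^T$. On matrices with the Frobenius norm, $\|\mathcal A_t\|\le2$. The truncated series

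$$\bar\Sigma=\sum_{l=0}^{m-1}\int_{0<t_1<\dots<t_l<1}\mathcal A_{t_l}\cdots\mathcal A_{t_1}\mathrm I\,dt$$

therefore satisfies $\|\bar\Sigma-\Sigma_1\|_F\le\eta$, where $\eta=\sqrt d\,e^2\,2^m/m!$.

Draw $m-1$ independent pairs $(\tau_i,\xi_i)$, with $\tau_i$ uniform and $\xi_i\sim N(0,\mathrm I_d)$ independent of it. One query gives $\hat B_i=v(\tau_i,\xi_i)\xi_i^T$, whose conditional mean is $B(\tau_i)$. To estimate the $l$th term, use the first $l$ of these matrices in increasing time order and divide by $l!$. Summing gives an unbiased estimator $\hat\Sigma$ of $\bar\Sigma$.

With an independent copy $\hat\Sigma'$ and an independent $Y\sim p_1=N(0,\Sigma_*)$, put

$$\ell=\langle\hat\Sigma,\hat\Sigma'\rangle_F-2Y^T\hat\Sigma Y.$$

This loss uses $2(m-1)\le k$ queries and has risk $\|\bar\Sigma-\Sigma_*\|_F^2-\|\Sigma_*\|_F^2$. Hence $R(v)\le R(v_*)$ implies $\|\Sigma_1-\Sigma_*\|_F\le2\eta$. Both covariances dominate $e^{-2}\mathrm I$, so

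$$W_2(q^v,p_1)\le\|\Sigma_1^{1/2}-\Sigma_*^{1/2}\|_F\le\frac e2\|\Sigma_1-\Sigma_*\|_F\le(C/m)^m.$$

This proves the upper bound in (8). □
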